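# Small Noise Large Deviations and an Arrhenius Law for Equations Driven by a Hermite Process of Even Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Z$ be a Hermite process of even order with index $H\in(\frac12,1)$. We prove the Freidlin-Wentzell estimates for $\varepsilon Z$ in the uniform norm at the speed $\varepsilon^{-1/(1-H)}$. The action is local in time and charges only downward motion. For scalar equations with a Lipschitz drift which is confining at $+\infty$, we obtain an Arrhenius law for downward passage times in which successive barriers add up. For an Ornstein-Uhlenbeck type process with a positive initial value, we find the exponential rate at which the minimum $L_1$-norm estimator underestimates the drift, for all but countably many error sizes.

## 1 Introduction

We study rare events for differential equations perturbed by a small Hermite noise, and the errors of drift estimators in such equations. Hermite processes serve as models of non-Gaussian forcing with long memory (cf. Tudor (2013)). For the equation $dX_t=\theta X_tdt+\varepsilon dZ_t$, the minimum $L_1$-norm estimator of $\theta$ was studied as $\varepsilon\to0$ by Kutoyants and Pilibossian (1994) for Brownian noise, by Prakasa Rao (2005) for fractional Brownian noise and by Prakasa Rao (2025) for Hermite noise of order $q$. The last paper derives a maximal inequality from self-similarity and uses it to bound the probability of a fixed error by a multiple of $\varepsilon$. The true size of this probability is a question of large deviations.

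For Brownian noise such questions are answered by the theory of Freidlin and Wentzell (2012). For Hermite noise, the available tool is the large deviation principle for Wiener chaos (Borell (1978), Ledoux (1990)), whose speed is $\varepsilon^{-2/q}$. See Mori and Oodaira (1986) and Moldavskaya (2026) for the related iterated logarithm and right tail constants. When $q$ is even, the rate function of this principle is finite only at nondecreasing paths. It therefore does not give the order of any event which needs the noise to push the system downwards. For $q=2$, Veillette and Taqqu (2013) prove a Gaussian bound for the left tail of $Z_1$ and describe the eigenvalues which determine its law. Bouchet et al. (2021) study path large deviations for slow variables driven by the square of a mixing Gaussian process. We know of no published sample path theory for the downward deviations of a Hermite process.

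Our aim is to develop this theory for every even $q$ and every $H\in(\frac12,1)$. Let $\gamma=1/(1-H)$. We show that there is a second large deviation regime, with speed $\varepsilon^{-\gamma}$, in which a smooth path $\varphi$ has the action
$$\kappa\int_0^T(\dot\varphi_t)_-^{\gamma}\,dt$$
(Theorem 4.1). Neither the speed nor the form of the action depends on $q$. In spite of the long memory, costs incurred in disjoint time intervals simply add. Behind this lies the inequality
$$E\exp\Big(-\int f\,dZ\Big)\le\exp\Big(p_*\int f^{1/H}dt\Big),\qquad f\ge0,$$
whose best constant $p_*$ determines $\kappa$ (Theorem 3.2).

We give two applications. Suppose that $dX_t=b(X_t)dt+\varepsilon dZ_t$, where $b$ is Lipschitz and $\limsup_{x\to\infty}b(x)<0$. If $a<X_0$ and $b(a)>0$, then the passage time $\tau$ to the level $a$ satisfies
$$\varepsilon^\gamma\log\tau\to\int_a^\infty\big(b_+(x)/p_*\big)^{H/(1-H)}dx$$
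in probability, however many wells lie above $a$ (Theorem 5.1). Next, for a positive initial value and a compact parameter interval, the minimum $L_1$-norm estimator underestimates $\theta$ with a probability which decays exponentially in $\varepsilon^{-\gamma}$, whereas the probability of overestimation does not (Theorem 6.1). The exponent has a closed form for positive drift and small errors.

Several ideas are borrowed. Theorem 3.2 is an analogue of the vacuum energy bounds for the $P(\phi)_2$ field (Guerra et al. (1972), Simon (1974)). Lemma 3.1 follows the variational approach of Barashkov and Gubinelli (2020). Superpositions of Ornstein-Uhlenbeck processes were used to represent fractional noise by Carmona and Coutin (1998). The change of measure in Section 4 is that of Donsker and Varadhan (1975).

## 2 Hermite Processes

Throughout, $q\ge2$ is even, $\frac12<H<1$ and
$$\alpha=\frac{2(1-H)}q,\qquad\gamma=\frac1{1-H},\qquad\sigma^2=\frac{H(2H-1)}{q!}.$$
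Note that $q\alpha<1$, that $\gamma-1=H\gamma$, and that $\gamma$ and $1/H$ are conjugate exponents. We write $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive constants which may change from line to line.

Let $k_s(x)$ be the positive multiple of $(s-x)_+^{-(1+\alpha)/2}$ for which $\int k_sk_t\,dx=|s-t|^{-\alpha}$. Let $I_q$ be the multiple Wiener integral with respect to a two-sided Brownian motion $W$.

**Definition 2.1:** The *Hermite process* of order $q$ and index $H$ is the continuous version of

(2.1) $$Z_t=\sigma I_q\Big(\int_0^tk_s^{\otimes q}ds\Big),\qquad t\in\mathbb R.$$

The process is centered and $H$-self-similar, and it has stationary increments. We put $\mathcal F_t=\sigma(Z_s,s\le t)$. The Wiener integral $Z(f)=\int f\,dZ$ satisfies
$$E[Z(f)^2]=H(2H-1)\iint f(s)f(t)|s-t|^{-q\alpha}ds\,dt\le C\|f\|_{L^{1/H}}^2$$
by the Hardy-Littlewood-Sobolev inequality. For an interval $J$, we write $Z(J)$ for the increment over $J$. By hypercontractivity, all $L^r$-norms, $1\le r<\infty$, are equivalent on the sum of the first $q$ chaoses. Together with Kolmogorov's criterion, this shows that $\sup_{|t|\le1}|Z_t|$ has moments of all orders. See Tudor (2013) and Major (2014) for these facts.

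For a centered Gaussian variable $G$ with variance $v$, let ${:}G^j{:}=v^{j/2}H_j(G/\sqrt v)$, where $H_j$ is the monic Hermite polynomial. Let $\xi$ be the generalized Gaussian process $\xi(f)=I_1(\int f(s)k_sds)$, which has covariance $|s-t|^{-\alpha}$. Let $\xi_h(t)$ be its average over $[t-h,t]$. The covariances of these averages are bounded by $C|s-t|^{-\alpha}$. The isometry for multiple integrals and dominated convergence therefore give, for step functions $f$,

(2.2) $$Z(f)=\sigma\lim_{h\to0}\int f(t)\,{:}\xi_h(t)^q{:}\,dt\quad\text{in }L^2.$$

We may thus construct $Z$ from any realization of $\xi$.

**A Markov approximation:**

We have $|t|^{-\alpha}=\int_0^\infty e^{-m|t|}\nu(dm)$ with $\nu(dm)=m^{\alpha-1}dm/\Gamma(\alpha)$. For $N\ge1$, put
$$d=N^2,\qquad m_i=\frac iN,\qquad c_i=\frac1{m_i}\int_{m_{i-1}}^{m_i}m\,\nu(dm),\qquad1\le i\le d,$$
with $m_0=0$. Let $U=(U^1,\dots,U^d)$ consist of independent stationary Ornstein-Uhlenbeck processes with covariances $e^{-m_i|t|}$. Define $\ell(y)=\sum_i\sqrt{c_i}\,y_i$ and $\eta_t=\ell(U_t)$.

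Write $\bar m=\lceil Nm\rceil/N\ge m$. The covariance and the spectral density of $\eta$ satisfy

(2.3) $$C_N(t)=\int_0^N\frac m{\bar m}e^{-\bar m|t|}\nu(dm)\le|t|^{-\alpha},$$

(2.4) $$S_N(\omega)=\frac1\pi\int_0^N\frac{m\,\nu(dm)}{\bar m^2+\omega^2}\le\frac1\pi\int_0^\infty\frac{m\,\nu(dm)}{m^2+\omega^2}=S(\omega).$$

Here $S(\omega)=c|\omega|^{\alpha-1}$ is the spectral density of $\xi$. Moreover $C_N(t)\to|t|^{-\alpha}$ for $t\ne0$.

Let $V$ be the polynomial on $\mathbb R^d$ for which $V(U_t)=\sigma\,{:}\eta_t^q{:}$. It is bounded below because $q$ is even. Put $Z^N(f)=\int f(t)V(U_t)dt$ and $Z^N_t=\int_0^tV(U_s)ds$.

**Lemma 2.2:** For each $N$, the process $Z$ can be constructed from $U$ and an independent generalized Gaussian process $\xi'$ so that the following hold for step functions $f$.

(i) $E[Z(f)\mid U]=Z^N(f)$, and $E[(Z(f)-Z^N(f))^2]\to0$ as $N\to\infty$.

(ii) Given $U$, the variable $Z(f)-Z^N(f)$ lies in the sum of the first $q$ chaoses of $\xi'$. With $g_j(t)={:}\eta_t^{q-j}{:}$, its conditional second moment is at most
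$$C\sum_{j=1}^q\iint|(fg_j)(s)\,(fg_j)(t)|\,|s-t|^{-j\alpha}ds\,dt.$$

(iii) $(Z_t)_{t\le0}$ is a function of $(U_t)_{t\le0}$ and $\xi'$.

**Proof:** By (2.4), we can take $\xi'$ with spectral density $S-S_N$ and put $\xi=\eta+\xi'$. By (2.3), the covariance of $\xi'$ lies between $0$ and $|s-t|^{-\alpha}$. Insert the identity
$${:}\xi_h^q{:}=\sum_{j=0}^q\binom qj\,{:}\eta_h^{q-j}{:}\;{:}(\xi'_h)^j{:}$$
in (2.2). The term $j=0$ converges to $Z^N(f)$. Given $U$, the term $j\ge1$ converges to the integral of $\sigma\binom qjfg_j$ against the $j$-th Wick power of $\xi'$. This gives (ii) and the first part of (i). The mean square in (i) is then
$$H(2H-1)\iint f(s)f(t)\big(|s-t|^{-q\alpha}-C_N(s-t)^q\big)ds\,dt,$$
which tends to zero by dominated convergence. Assertion (iii) holds because $\xi_h(t)$ is a backward average.

**The Feynman-Kac semigroup:**

The process $U$ is reversible for the standard Gaussian measure $\mu$ on $\mathbb R^d$, with generator $L=\sum_im_i(\partial_i^2-y_i\partial_i)$. For $\lambda\ge0$, put
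$$T^\lambda_tg(y)=E_y\big[e^{-\lambda Z^N_t}g(U_t)\big].$$
We use the following standard facts (cf. Reed and Simon (1978), Section XIII.12). The semigroup $T^\lambda_t$ is self-adjoint, compact and positivity improving on $L^2(\mu)$. Its generator $L-\lambda V$ has a simple largest eigenvalue

(2.5) $$p_N(\lambda)=\sup_{\|\psi\|_2=1}\Big\{-\lambda\int V\psi^2d\mu-\sum_im_i\int(\partial_i\psi)^2d\mu\Big\},$$

with a strictly positive normalized eigenfunction $\psi_\lambda$. Since $V$ is bounded below, $\psi_\lambda\le C_te^{tL}\psi_\lambda$ for every $t$. By hypercontractivity, $\psi_\lambda$ then belongs to every $L^r(\mu)$, $r<\infty$.

The Markov property, the identity $\|T_t^\lambda\|=e^{tp_N(\lambda)}$ and the spectral theorem give, for step functions $f\ge0$,

(2.6) $$Ee^{-Z^N(f)}\le\exp\int p_N(f(t))dt,\qquad\lim_{t\to\infty}\frac1t\log Ee^{-\lambda Z^N_t}=p_N(\lambda).$$

## 3 Exponential and Maximal Inequalities

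The lower bound of $V$ tends to $-\infty$ as $N\to\infty$. We first show that the eigenvalue stays bounded nevertheless.

**Lemma 3.1:** $\sup_Np_N(1)<\infty$.

**Proof:** All constants in this proof are independent of $N$.

Talagrand's inequality on Wiener space (Talagrand (1996), Feyel and Üstünel (2004)) states the following. A law of finite relative entropy $e$ with respect to the law of a Gaussian element $\eta$ is the law of $\eta+u$, for some random $u$ in the Cameron-Martin space with $\frac12E\|u\|_{CM}^2\le e$. Apply this to the law with density proportional to $e^F$, where $F(\eta)=-Z^N_n$ is a continuous functional on $C[0,n]$ which is bounded above. We get

(3.1) $$\log Ee^{-Z^N_n}\le E\sup_u\Big\{-\sigma\sum_{j=0}^q\binom qj\int_0^nu_t^{q-j}\,{:}\eta_t^j{:}\,dt-\frac12\|u\|_{CM}^2\Big\}.$$

Put
$$[u]_k^2=\iint_{[k-1,k]^2}|u_t-u_s|^2|t-s|^{\alpha-2}ds\,dt.$$
On the whole line, the square of the Cameron-Martin norm is a fixed multiple of $\int|\hat u|^2/S_N$. By (2.4) this dominates $c\int|\hat u|^2|\omega|^{1-\alpha}d\omega$, which is a multiple of the same double integral taken over $\mathbb R^2$. The norm on $[0,n]$ is the least norm of an extension. Hence
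$$\|u\|_{CM}^2\ge c\sum_{k=1}^n[u]_k^2.$$

We now work on $[0,1]$ and write $A=[u]_1^2+\int_0^1u^q$. Fix $1\le j\le q-1$ and put $\vartheta=j/(q-1)$. Since $q\alpha<1$, we can choose $\beta$ with
$$j\alpha/2<\beta<\vartheta(1-\alpha)/2.$$
Let $K_j$ be the supremum of $|J|^{\beta-1}|\int_J{:}\eta_t^j{:}\,dt|$ over the dyadic intervals $J\subset[0,1]$. By (2.3) and hypercontractivity, the $L^r$-norm of $\int_J{:}\eta_t^j{:}\,dt$ is at most $C_r|J|^{1-j\alpha/2}$. Summing $r$-th powers over $J$, with $r$ large, shows that every moment of $K_j$ is bounded uniformly in $N$.

Let $g$ be continuous, and let $g^{(l)}$ be obtained by averaging $g$ over the dyadic intervals of length $2^{-l}$. Then
$$\Big|\int_0^1(g^{(l+1)}-g^{(l)})\,{:}\eta^j{:}\Big|\le K_j2^{(l+1)\beta}\|g^{(l+1)}-g^{(l)}\|_1\le CK_j2^{l(1+\beta)}\iint_{|t-s|\le2^{-l}}|g_t-g_s|\,ds\,dt.$$
Summing over $l$ gives

(3.2) $$\Big|\int_0^1g\,{:}\eta^j{:}\Big|\le CK_j\Big(\|g\|_1+\iint\frac{|g_t-g_s|}{|t-s|^{1+\beta}}ds\,dt\Big).$$

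Take $g=u^{q-j}$, so that $|g_t-g_s|\le C|u_t-u_s|^\vartheta(|u_t|+|u_s|)^{q-j-\vartheta}$. By Hölder's inequality, the double integral in (3.2) is at most
$$C[u]_1^\vartheta\Big(\iint(|u_t|+|u_s|)^r|t-s|^{-r'}ds\,dt\Big)^{1-\vartheta/2},$$
where
$$r=\frac{q-j-\vartheta}{1-\vartheta/2},\qquad r'=\frac{1+\beta-\vartheta+\alpha\vartheta/2}{1-\vartheta/2}.$$
The choice of $\beta$ gives $r'<1$, and the inequality $\vartheta(q/2-1)<j$ gives $r<q$. The last bound is thus at most $CA^{\vartheta/2+(1-\vartheta/2)r/q}$, and this exponent is less than one. Also $\|g\|_1\le A^{1-j/q}$. Hence, for some $\varpi<1$,
$$\Big|\int_0^1u^{q-j}\,{:}\eta^j{:}\Big|\le CK_j(1+A)^\varpi,\qquad1\le j\le q-1.$$

In (3.1), the term $j=0$ and the Cameron-Martin norm together contribute at most $-cA$ on each unit interval. The term $j=q$ does not depend on $u$ and has mean zero. By Young's inequality and stationarity,
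$$\log Ee^{-Z^N_n}\le Cn\,E\Big(1+\sum_jK_j\Big)^{1/(1-\varpi)}\le Cn.$$
The lemma follows from (2.6).

**Theorem 3.2:** The constant
$$p_*=\sup_{T>0}\frac1T\log Ee^{-Z_T}=\lim_{T\to\infty}\frac1T\log Ee^{-Z_T}$$
is finite and positive, and $p_N(\lambda)\to p_*\lambda^{1/H}$ for every $\lambda\ge0$. For every nonnegative $f\in L^{1/H}(\mathbb R)$,

(3.3) $$E\exp\Big(-\int f\,dZ\Big)\le\exp\Big(p_*\int f(t)^{1/H}dt\Big).$$

No smaller constant is admissible in (3.3).

**Proof:** Define $p_*$ as the supremum. It is positive by Jensen's inequality. By Lemma 2.2(i), Fatou's lemma and (2.6), every step function $f\ge0$ satisfies

(3.4) $$\log Ee^{-Z(f)}\le\liminf_N\int p_N(f(t))dt.$$

Lemma 3.1 now shows that $p_*<\infty$. By self-similarity,
$$\sup_T\frac1T\log Ee^{-\lambda Z_T}=p_*\lambda^{1/H}.$$
Hence (3.4) gives $p_*\lambda^{1/H}\le\liminf_Np_N(\lambda)$.

Conversely, Lemma 2.2(i) and the conditional Jensen inequality give $Ee^{-\lambda Z^N_T}\le Ee^{-\lambda Z_T}$. By (2.6),
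$$p_N(\lambda)\le\liminf_{T\to\infty}\frac1T\log Ee^{-\lambda Z_T}\le p_*\lambda^{1/H}.$$
This proves the convergence of $p_N(\lambda)$. It also shows that the supremum is a limit. Inequality (3.3) follows from (3.4) for step functions, and in general by approximation in $L^{1/H}$ and Fatou's lemma. Indicator functions show that the constant is the best possible.

Define

(3.5) $$\kappa=(1-H)(H/p_*)^{\gamma-1},\qquad\text{so that}\qquad\sup_{\lambda\ge0}(\lambda x-p_*\lambda^{1/H})=\kappa x_+^\gamma.$$

**Corollary 3.3:** (i) For non-overlapping intervals $J_1,\dots,J_n$ and positive $x_1,\dots,x_n$,
$$P\big(Z(J_k)\le-x_k\text{ for all }k\big)\le\exp\Big(-\kappa\sum_kx_k^\gamma|J_k|^{1-\gamma}\Big).$$

(ii) For all $x,T>0$,
$$P\Big(\sup_{0\le s\le t\le T}(Z_s-Z_t)>x\Big)\le C\exp(-cx^\gamma T^{1-\gamma}).$$

**Proof:** For (i), apply Markov's inequality and (3.3) with $f=\sum_k\lambda_k1_{J_k}$, and optimize over the $\lambda_k$.

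For (ii), we may assume that $T=1$ and $x\ge1$. An interval with dyadic endpoints is a non-overlapping union of dyadic intervals, with at most two of each length. Choose $c_0$ with $2c_0\sum_{l\ge0}2^{-lH/2}=1$. If the supremum exceeds $x$, then $Z(J)\le-c_0x2^{-lH/2}$ for some $l$ and some dyadic $J$ of length $2^{-l}$. By (i), the probability of this is at most
$$\sum_{l\ge0}2^l\exp\big(-\kappa(c_0x)^\gamma2^{lH\gamma/2}\big)\le Ce^{-cx^\gamma}.$$

**Remarks:** The right side of (3.3) is exactly the Laplace functional of a $1/H$-stable Lévy process without negative jumps.

For $q=2$, Theorem 3.2 of Veillette and Taqqu (2013) gives $Z_1=\sum_n\lambda_n(G_n^2-1)$ in law, with independent standard normal $G_n$ and $\lambda_n\sim2\sigma\Gamma(H)\cos(\pi H/2)(\pi n)^{-H}$. We have
$$\log Ee^{-\lambda Z_1}=\frac12\sum_n\big(2\lambda\lambda_n-\log(1+2\lambda\lambda_n)\big),\qquad\int_0^\infty\big(y^{-H}-\log(1+y^{-H})\big)dy=\frac\pi{|\sin(\pi/H)|}.$$
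Letting $\lambda\to\infty$ yields
$$p_*=\frac{\big(4\sigma\Gamma(H)\cos(\pi H/2)\big)^{1/H}}{2|\sin(\pi/H)|}.$$
We have no closed form for $p_*$ when $q\ge4$.

## 4 Large Deviations of the Sample Paths

Fix $T>0$. Let $C_0[0,T]$ be the space of continuous functions vanishing at zero, with the uniform norm $\|\cdot\|$. Define

(4.1) $$I(\varphi)=\inf\Big\{\kappa\int_0^Tg_t^\gamma dt:\ g\ge0,\ \ t\mapsto\varphi_t+\int_0^tg_sds\text{ is nondecreasing}\Big\},$$

with $\inf\emptyset=\infty$. If $\varphi$ is absolutely continuous, then $I(\varphi)=\kappa\int_0^T(\dot\varphi_t)_-^\gamma dt$. From now on we write $R=\varepsilon^{-\gamma}$.

**Theorem 4.1:** Let $q$ be even and $H\in(\frac12,1)$.

(a) For all $s,\delta>0$,
$$\limsup_{\varepsilon\to0}\varepsilon^\gamma\log P\big(\operatorname{dist}(\varepsilon Z,\{I\le s\})>\delta\big)\le-s.$$

(b) Let $I(\varphi)<\infty$ and $\delta,\rho>0$. With probability tending to one as $\varepsilon\to0$,
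$$P\big(\|\varepsilon Z-\varphi\|<\delta\mid\mathcal F_0\big)\ge\exp\big(-(I(\varphi)+\rho)\varepsilon^{-\gamma}\big).$$
In particular, $\liminf_{\varepsilon\to0}\varepsilon^\gamma\log P(\|\varepsilon Z-\varphi\|<\delta)\ge-I(\varphi)$.

**Proof of (a):** Divide $[0,T]$ into $n$ cells $[t_{k-1},t_k]$ of length $\Delta$, and write $\phi=\varepsilon Z$. Let $E$ be the event that $\phi_r-\phi_t\le\delta$ whenever $r\le t$ lie in the same cell. By Corollary 3.3(ii),
$$P(E^c)\le Cn\exp(-c\delta^\gamma\Delta^{1-\gamma}R).$$
Fix $n$ so large that $c\delta^\gamma\Delta^{1-\gamma}>s$.

Define a continuous function $\tilde\phi$ as follows. On a cell with $\phi_{t_k}\le\phi_{t_{k-1}}$, it is the linear interpolant of $\phi$. On any other cell, put
$$\tilde\phi_t=\min\Big(\phi_{t_k},\ \max_{t_{k-1}\le r\le t}\phi_r\Big),$$
which is nondecreasing and agrees with $\phi$ at both ends. On $E$ we have $\phi_{t_{k-1}}-\delta\le\phi_t\le\phi_{t_k}+\delta$ and $\max_{t_{k-1}\le r\le t}\phi_r\le\phi_t+\delta$ in each cell. Hence $\|\tilde\phi-\phi\|\le\delta$ on $E$. Furthermore
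$$I(\tilde\phi)\le\sum_ka_k,\qquad a_k=\kappa\Delta^{1-\gamma}(\phi_{t_k}-\phi_{t_{k-1}})_-^\gamma.$$

It remains to bound $P(\sum_ka_k>s)$. Round each $\min(a_k,s)$ down to a multiple of a small $\rho>0$. This covers the event by finitely many events $\{a_k\ge a_k'\text{ for all }k\}$, where the $a_k'$ are deterministic and $\sum_ka_k'\ge s-n\rho$. By Corollary 3.3(i), each has probability at most $e^{-(s-n\rho)R}$. Let $\varepsilon\to0$ and then $\rho\to0$.

**Proof of (b):** We shall prove that, along any sequence $\varepsilon\to0$ and for any events $E_\varepsilon\in\mathcal F_0$ with $\liminf P(E_\varepsilon)>0$,

(4.2) $$\liminf\varepsilon^\gamma\log P\big(E_\varepsilon\cap\{\|\varepsilon Z-\varphi\|<\delta\}\big)\ge-I(\varphi).$$

Assertion (b) follows by taking for $E_\varepsilon$ the event on which its inequality fails.

By Jensen's inequality, linear interpolation does not increase $I$. We may therefore assume that $\varphi$ has slope $w_i$ on $[t_{i-1},t_i]$, where $0=t_0<\dots<t_n=T$. By self-similarity, we may replace $(\varepsilon Z_t)_{t\in\mathbb R}$ by $(R^{-1}Z_{Rt})_{t\in\mathbb R}$. Fix $0<\rho<\delta/(2T)$.

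*Step 1: One slope.* Given $w\in\mathbb R$, we show that for all large $N$ there is a function $\psi>0$ with $\int\psi^2d\mu=1$ such that $G=L\psi/\psi$ is a polynomial and

(4.3) $$\Big|\int V\psi^2d\mu-w\Big|<\rho,\qquad-\int G\psi^2d\mu<\kappa w_-^\gamma+\rho.$$

If $w<0$, choose $\lambda>0$ at which the derivative of $p_*\lambda^{1/H}$ equals $|w|$. Take $\psi=\psi_\lambda$, so that $G=\lambda V+p_N(\lambda)$. By (2.5), $p_N$ is convex and $-\int V\psi^2d\mu$ is a subgradient of $p_N$ at $\lambda$. Since $p_N$ converges pointwise to a differentiable function, this subgradient tends to $|w|$. Hence
$$-\int G\psi^2d\mu\to\lambda|w|-p_*\lambda^{1/H}=\kappa|w|^\gamma.$$

If $w\ge0$, choose $a$ with $\sigma a^q=w$. Put
$$\Sigma_N=\sum_i\frac{c_i}{m_i},\qquad z_i=\frac{a\sqrt{c_i}}{m_i\Sigma_N},\qquad\psi(y)=\exp\Big(\frac12\langle z,y\rangle-\frac14|z|^2\Big).$$
Then $\psi^2\mu$ is the Gaussian law with mean $z$ and identity covariance, and $\ell(z)=a$. Hence $\int V\psi^2d\mu=\sigma a^q=w$. Moreover
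$$G(y)=\sum_im_i\Big(\frac{z_i^2}4-\frac{z_iy_i}2\Big),\qquad-\int G\psi^2d\mu=\frac{a^2}{4\Sigma_N}.$$
The last quantity tends to zero, because $\Sigma_N=\int_0^\infty C_N(t)dt\to\infty$ by Fatou's lemma. This proves (4.3).

In both cases $\psi^2\mu$ has moments of all orders, and
$$\frac{\psi(U_t)}{\psi(U_0)}\exp\Big(-\int_0^tG(U_s)ds\Big)$$
is a martingale with mean one. Under the corresponding change of measure, $U$ is a Markov process which is reversible and ergodic for $\psi^2\mu$. It is the ground state transform in the first case and an Ornstein-Uhlenbeck process centered at $z$ in the second. Its semigroup converges strongly in $L^2(\psi^2\mu)$, and hence in $L^1(\psi^2\mu)$, to the projection on the constants. So its law converges to $\psi^2\mu$ in total variation from every absolutely continuous initial law.

*Step 2: Change of measure.* Fix $N$ and pairs $(\psi_i,G_i)$ satisfying (4.3) for the slopes $w_i$. On the space of Lemma 2.2, define $dQ=D\,dP$ with
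$$D=\prod_{i=1}^n\frac{\psi_i(U_{Rt_i})}{\psi_i(U_{Rt_{i-1}})}\exp\Big(-\int_{Rt_{i-1}}^{Rt_i}G_i(U_s)ds\Big).$$
Under $Q$, the process $\xi'$ keeps its law and stays independent of $U$, and $(U_t)_{t\le0}$ keeps its law. Lemma 2.2(iii) gives $Q(E_\varepsilon)=P(E_\varepsilon)$.

By induction on $i$, the law of $U_{Rt_i}$ under $Q$ converges in total variation to $\psi_i^2\mu$. Thus, up to an error $o(1)$ in total variation, the $i$-th block starts from a fixed absolutely continuous law. The ergodic theorem gives, for every polynomial $F$,

(4.4) $$\frac1R\int_{Rt_{i-1}}^{Rt}F(U_s)ds\to(t-t_{i-1})\int F\psi_i^2d\mu$$

in $Q$-probability, uniformly in $t\in[t_{i-1},t_i]$. The logarithms of the boundary factors in $D$ are tight. By (4.3), with $Q$-probability tending to one,

(4.5) $$\log D\le R\,(I(\varphi)+\rho T),\qquad\sup_{t\le T}|R^{-1}Z^N_{Rt}-\varphi_t|<\delta/2.$$

*Step 3: The remainder.* Put $Y_t=R^{-1}(Z_{Rt}-Z^N_{Rt})$. Its conditional law given $U$ is the same under $P$ and $Q$. Let
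$$\Xi=\frac1R\sum_{j=1}^q\int_0^{RT}g_j(s)^2ds,$$
which is tight under $Q$ by (4.4). Lemma 2.2(ii) and the inequality $2|xy|\le x^2+y^2$ give, for $s,t\in[0,T]$ and $R\ge1$,
$$E[(Y_t-Y_s)^2\mid U]\le\frac CR\,\Xi\sum_{j=1}^q(R|t-s|)^{1-j\alpha}\le C\,\Xi\,R^{-\alpha}|t-s|^{2H-1}.$$
Apply hypercontractivity and Kolmogorov's criterion conditionally on $U$. We obtain $E[\,\|Y\|\mid U]\le C(\Xi R^{-\alpha})^{1/2}$. Hence $\|Y\|\to0$ in $Q$-probability.

Combining this with (4.5), we find that
$$P\big(E_\varepsilon\cap\{\|R^{-1}Z_{R\,\cdot}-\varphi\|<\delta\}\big)\ge e^{-R(I(\varphi)+\rho T)}\big(P(E_\varepsilon)-o(1)\big).$$
Since $\rho$ is arbitrarily small, (4.2) holds. The proof is complete.

The level sets of $I$ are not compact, since $I$ vanishes on all nondecreasing paths. The usual form of the upper bound holds for the following class of sets.

**Corollary 4.2:** Let $A\subset C_0[0,T]$ be closed. Suppose that $\varphi-v\in A$ whenever $\varphi\in A$ and $v\in C_0[0,T]$ is nondecreasing. Then
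$$\limsup_{\varepsilon\to0}\varepsilon^\gamma\log P(\varepsilon Z\in A)\le-\inf_AI.$$
If the infimum is finite, it is attained at a path $-\int_0^\cdot g_sds$ with $g\ge0$.

**Proof:** Suppose that $\operatorname{dist}(\varphi_n,A)\to0$ and $\limsup I(\varphi_n)\le s<\infty$. Write $\varphi_n=v_n-\int_0^\cdot g_n$, with $v_n$ nondecreasing, $g_n\ge0$ and $\limsup\kappa\int g_n^\gamma\le s$. The assumption on $A$ gives $\operatorname{dist}(-\int_0^\cdot g_n,A)\to0$. Along a subsequence, $g_n$ converges weakly in $L^\gamma$ to some $g\ge0$, and the integrals converge uniformly. Thus $-\int_0^\cdot g$ belongs to $A$ and has action at most $s$.

This proves the last assertion. It also shows that $A$ is at a positive distance from $\{I\le s\}$ when $s<\inf_AI$. Now apply Theorem 4.1(a).

**Remarks:** Part (b) says that a typical past does not raise the exponential cost of a future path. It takes the place of the Markov property in the next section.

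If $b$ is Lipschitz, the map which sends $\varepsilon Z$ to the solution of $dX_t=b(X_t)dt+\varepsilon dZ_t$ is bi-Lipschitz in the uniform norm. Both estimates therefore pass to $X$. The action of an absolutely continuous path $y$ with $y_0=X_0$ is $\kappa\int_0^T(b(y_t)-\dot y_t)_+^\gamma dt$.

## 5 The Arrhenius Law

Consider the equation

(5.1) $$X_t=x_0+\int_0^tb(X_s)ds+\varepsilon Z_t,\qquad t\ge0,$$

and let $\tau=\inf\{t:X_t\le a\}$.

**Theorem 5.1:** Let $q$ be even. Suppose that $b$ is Lipschitz on $\mathbb R$, that $\limsup_{x\to\infty}b(x)<0$, and that $a<x_0$ and $b(a)>0$. Then, in probability as $\varepsilon\to0$,

(5.2) $$\varepsilon^{1/(1-H)}\log\tau\to B=\int_a^\infty\Big(\frac{b_+(x)}{p_*}\Big)^{H/(1-H)}dx.$$

**Proof:** Choose $\bar x>x_0$ and $c_1>0$ such that $b\le-c_1$ on $[\bar x,\infty)$. Fix $0<\delta<B$.

*Step 1: The upper bound for $\tau$.* If $X_t>\bar x+1$, let $s<t$ be the last time at which $X_s=\bar x$. Then $\varepsilon(Z_t-Z_s)>1+c_1(t-s)$. Stationarity of the increments, a dyadic decomposition of $t-s$ and self-similarity give

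(5.3) $$\sup_tP(X_t>\bar x+1)\le C\varepsilon\Big(1+\sum_{l\ge0}2^{l(H-1)}\Big)\to0.$$

For $\rho>0$, let $y$ solve
$$\dot y=-\frac{1-H}Hb_+(y)-\rho,\qquad y_0=\bar x+1,$$
up to the time $T$ at which $y_T=a-\rho$. Put $\varphi_t=y_t-y_0-\int_0^tb(y_s)ds$. Changing variables from $t$ to $y_t$ and using (3.5), we get
$$I(\varphi)\le\int_{a-\rho}^{\bar x+1}\frac{\kappa\,(b_+/H+\rho)^\gamma}{(1-H)b_+/H+\rho}dx\le\int_{a-\rho}^{\bar x+1}\Big(\frac{b_++H\rho}{p_*}\Big)^{\gamma-1}dx.$$
Fix $\rho$ so small that $I(\varphi)<B+\delta/4$.

Let $A_k=\{\|\varepsilon(Z_{kT+\cdot}-Z_{kT})-\varphi\|<\delta'\}$. Solutions driven by the same path are ordered like their initial values. By Gronwall's lemma, we can therefore choose $\delta'$ so that $A_k\cap\{X_{kT}\le\bar x+1\}$ implies $X_{(k+1)T}<a$. Put $\pi_\varepsilon=e^{-(B+\delta/2)R}$ and
$$E_k=\{X_{kT}\le\bar x+1\}\cap\{P(A_k\mid\mathcal F_{kT})\ge\pi_\varepsilon\}\in\mathcal F_{kT}.$$
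By (5.3), Theorem 4.1(b) and stationarity, $\sup_kP(E_k^c)\to0$.

Let $M=\lfloor e^{(B+\delta)R}/T\rfloor$. By Markov's inequality, at least $M/2$ of the events $E_0,\dots,E_{M-1}$ occur with probability tending to one. Successive conditioning gives
$$E\prod_{k<M}\frac{1-1_{E_k\cap A_k}}{1-\pi_\varepsilon1_{E_k}}\le1.$$
So the probability that at least $M/2$ of the $E_k$ occur, and none of the $E_k\cap A_k$, is at most $(1-\pi_\varepsilon)^{M/2}\to0$. Hence $P(\tau\le e^{(B+\delta)R})\to1$.

For the lower bound, take a small $\rho>0$, to be chosen below, and put $n=\lfloor e^{\rho R}\rfloor$. Call the intervals $[in^2,(i+1)n^2]$, $i\ge0$, *windows*. Call an event *negligible* if its probability is $O(n^{-M})$ for every $M$.

*Step 2: Frequent returns to the top.* We claim that the event that $X$ stays in $(a,\bar x)$ throughout a given window is negligible, uniformly in the window. On this event, $\varepsilon(Z_{j+1}-Z_j)<K$ for every unit interval in the window, where $K=\bar x-a+\max_{[a,\bar x]}|b|$.

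Let $\zeta_j$ be the conditional expectation of $Z_{j+1}-Z_j$ given the increments of $W$ on $[j-n,j+1]$. Since $0\le\int_{-\infty}^{-n}k_sk_t\,dx\le Cn^{-\alpha}$ for $s,t\in[0,1]$, formula (2.1) gives
$$E[(Z_1-\zeta_0)^2]\le Cn^{-\alpha}\iint_{[0,1]^2}|s-t|^{-(q-1)\alpha}ds\,dt\le Cn^{-\alpha}.$$
By hypercontractivity, the event $\{|Z_{j+1}-Z_j-\zeta_j|>1\}$ is negligible.

Apply Theorem 4.1(b) to an increasing path, whose action is zero. It gives $P(\varepsilon Z_1\ge K+2)=e^{-o(R)}$. Hence $P(\varepsilon\zeta_j\ge K+1)\ge n^{-1/2}$ for small $\varepsilon$. A window contains $n$ unit intervals $[j,j+1]$ whose left ends are spaced by $n+1$, and the corresponding $\zeta_j$ are independent. The probability that all of them satisfy $\varepsilon\zeta_j<K+1$ is at most $(1-n^{-1/2})^n$. This proves the claim.

*Step 3: The cost of several crossings.* Let $J_1,\dots,J_k\subset[a,\bar x]$ be non-overlapping closed intervals such that $b\ge b_i>0$ on $J_i$. Put
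$$\lambda_i=(b_i/p_*)^{\gamma-1},\qquad v=\sum_i\lambda_i|J_i|.$$
Note that $p_*\lambda_i^{1/H}=\lambda_ib_i$. We claim that, for small $\varepsilon$ and any two consecutive windows,

(5.4) $$P(X\text{ crosses every }J_i\text{ downwards within these windows})\le e^{-(v-(6k+2)\rho)R}.$$

On this event there are non-overlapping time intervals $[s_i,t_i]$ during which $X$ moves from the top of $J_i$ to its bottom without leaving $J_i$. By (5.1),
$$-\varepsilon(Z_{t_i}-Z_{s_i})\ge|J_i|+b_i(t_i-s_i).$$
Round all the $s_i,t_i$ down to multiples of $1/n$. The intervals remain non-overlapping. Outside a negligible event, the oscillation of $Z$ is at most one on each of the $2n^3$ grid cells. For small $\varepsilon$, the function $f=\sum_i\lambda_i1_{[s_i,t_i]}$ formed with the rounded times then satisfies
$$-\varepsilon Z(f)-p_*\int f^{1/H}\ge v-\rho.$$
Since $(R\varepsilon)^{1/H}=R$, inequality (3.3) applied to $R\varepsilon f$ bounds the probability of this by $e^{-(v-\rho)R}$ for each deterministic $f$. There are at most $(3n^3)^{2k}$ possible functions $f$. This proves (5.4).

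*Step 4: The lower bound for $\tau$.* Choose the $J_i$ and $b_i$ so that the lower Riemann sum $v$ exceeds $B-\delta/2$. Since $b(a)>0$, there is also an interval $[a,a']\subset[a,x_0]$ on which $b$ is positive. Let $v_0>0$ be the value of $v$ for this single interval. Choose $\rho$ with $(6k+2)\rho<\delta/2$ and $8\rho<v_0$.

If $\tau\le2n^2$, then $X$ crosses $[a,a']$ downwards within the first two windows. The probability of this tends to zero by (5.4).

Suppose next that $2n^2<\tau\le e^{(B-\delta)R}$, and let $in^2<\tau\le(i+1)n^2$. By Step 2, with probability tending to one, $X$ is outside $(a,\bar x)$ at some time in every window up to the time $e^{BR}$. The window $[(i-1)n^2,in^2]$ precedes $\tau$, so $X$ reaches $[\bar x,\infty)$ in it. Thus $X$ crosses every one of $J_1,\dots,J_k$ downwards within $[(i-1)n^2,(i+1)n^2]$. Summing (5.4) over $i\le e^{(B-\delta)R}$ gives a quantity which tends to zero. Hence $P(\tau\le e^{(B-\delta)R})\to0$, and the theorem follows.

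**Remarks:** Putting $H=p_*=\frac12$ formally in (5.2) gives $2\int b_+$, which is the classical Brownian exponent for a single barrier. With several barriers the two theories differ. Under Brownian noise, an intermediate well is a resting place which lowers the exponent. Here the noise lifts the system out of such a well in a time $e^{o(R)}$, and all the barriers must be crossed in one descent. The limit $B$ depends neither on $x_0$ nor on the negative part of $b$. It also includes the barriers which lie above $x_0$.

## 6 Error Probabilities of the Minimum $L_1$-norm Estimator

Suppose that we observe
$$dX_t=\theta_0X_tdt+\varepsilon dZ_t,\qquad X_0=x_0>0,\qquad0\le t\le1,$$
where $\theta_0$ is an interior point of $\Theta=[\theta_-,\theta_+]$. Put $x_t(\theta)=x_0e^{\theta t}$. For $y\in C[0,1]$, define
$$S_y(\theta)=\int_0^1|y_t-x_t(\theta)|dt.$$
Let $\underline\theta(y)$ and $\overline\theta(y)$ be the smallest and the largest minimizer of $S_y$ on $\Theta$. By compactness of $\Theta$, they are lower and upper semicontinuous in $y$ respectively. A minimum $L_1$-norm estimator $\hat\theta_\varepsilon$ is any measurable minimizer of $S_X$.

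We have $X=\Psi(\varepsilon Z)$, where
$$\Psi(\varphi)_t=x_t(\theta_0)+\int_0^te^{\theta_0(t-s)}d\varphi_s.$$
Integration by parts shows that $\Psi$ is continuous. Define
$$J(\delta)=\inf\{I(\varphi):\underline\theta(\Psi(\varphi))\le\theta_0-\delta\},\qquad0<\delta<\theta_0-\theta_-.$$
Finally, let $t(\theta)\in(0,1)$ be the median of the weight $se^{\theta s}ds$ on $[0,1]$.

**Theorem 6.1:** Let $q$ be even and $x_0>0$.

(i) The function $J$ is nondecreasing, positive and finite. At each of its continuity points,

(6.1) $$\lim_{\varepsilon\to0}\varepsilon^\gamma\log P(\hat\theta_\varepsilon\le\theta_0-\delta)=-J(\delta).$$

At any other point, the lower and upper limits lie between $-J(\delta+)$ and $-J(\delta)$.

(ii) For $0<\delta<\theta_+-\theta_0$, we have $\varepsilon^\gamma\log P(\hat\theta_\varepsilon\ge\theta_0+\delta)\to0$.

(iii) If $\theta_0>0$, then (6.1) holds for all sufficiently small $\delta$, with

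(6.2) $$J(\delta)=\kappa x_0^\gamma\big(1-e^{-\delta t_1}\big)^\gamma\Big(\int_0^{t_1}e^{-\theta_0s/H}ds\Big)^{1-\gamma},\qquad t_1=t(\theta_0-\delta).$$

**Proof:** We begin with a monotonicity property of the kind studied by Topkis (1978). For $\theta<\theta'$,
$$S_y(\theta')-S_y(\theta)=\int_0^1\big[x_t(\theta')+x_t(\theta)-2\operatorname{median}\{x_t(\theta),y_t,x_t(\theta')\}\big]dt.$$
This is nonincreasing in $y$. Taking $\theta=\underline\theta(y)$, we see that

(6.3) $$y'\le y\quad\text{implies}\quad\underline\theta(y')\le\underline\theta(y).$$

Suppose further that $y'<y$ on $(0,1]$, and keep $\theta=\underline\theta(y)<\theta'$. If $y$ enters the open strip between $x(\theta)$ and $x(\theta')$, the displayed difference increases strictly when $y$ is replaced by $y'$. Otherwise, by continuity, either $y\le x(\theta)$ or $y\ge x(\theta')$ on all of $(0,1]$. The second alternative contradicts the minimality of $\theta$. In each remaining case $S_{y'}(\theta')>S_{y'}(\theta)$. Hence

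(6.4) $$y'<y\text{ on }(0,1]\quad\text{implies}\quad\overline\theta(y')\le\underline\theta(y).$$

(i) By (6.3), the closed set $A=\{\varphi:\underline\theta(\Psi(\varphi))\le\theta_0-\delta\}$ satisfies the assumption of Corollary 4.2. This gives the upper bound $-J(\delta)$. The path $x(\theta_0-\delta)$ is the image under $\Psi$ of a smooth function, so $J(\delta)<\infty$. The infimum is attained at a path $-\int_0^\cdot g$, and $0\notin A$. Hence $J(\delta)>0$.

For the lower bound, let $\delta'>\delta$ and let $\varphi$ attain $J(\delta')$. Put $\varphi^\rho_t=\varphi_t-\rho t$. By (6.4) and upper semicontinuity, $\overline\theta\circ\Psi<\theta_0-\delta$ in a neighbourhood of $\varphi^\rho$. Apply Theorem 4.1(b), and then let $\rho\downarrow0$ and $\delta'\downarrow\delta$.

(ii) The path $x(\theta_+)$ equals $\Psi(\varphi)$ with $\dot\varphi=(\theta_+-\theta_0)x(\theta_+)>0$. Thus $I(\varphi)=0$, and $\underline\theta\circ\Psi>\theta_0+\delta$ near $\varphi$. Apply Theorem 4.1(b).

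(iii) The function $h(u)=u\,t(\theta_0-u)$ is continuously differentiable and positive for $u>0$, with $h(0)=0$ and $h'(0)>0$. Hence, for all small $\delta$, we have $\delta\le\theta_0/H$ and

(6.5) $$h(u)<h(\delta)\ \text{ for }0<u<\delta,\qquad h(u)\ge h(\delta)\ \text{ for }\delta\le u\le\theta_0-\theta_-.$$

Put $w(t)=\int_0^te^{-\theta_0s/H}ds$ and $K(u,t)=(1-e^{-ut})^\gamma w(t)^{1-\gamma}$. Since $\delta\le\theta_0/H$, the ratio $(1-e^{-\delta t})/w(t)$ is nondecreasing in $t$. Therefore so is $K(\delta,t)$. The right derivative of $S_y$ at $\theta$ is

(6.6) $$x_0\int_0^1se^{\theta s}\big(2\cdot1\{y_s\le x_s(\theta)\}-1\big)ds.$$

Let $y=\Psi(-\int_0^\cdot g)$ with $g\ge0$, and suppose that $\underline\theta(y)=\theta_0-u$ with $u\ge\delta$. The derivative (6.6) is nonnegative at this minimizer. So $y_t\le x_t(\theta_0-u)$ for some $t\ge t(\theta_0-u)$, which means that
$$\int_0^te^{-\theta_0s}g_sds\ge x_0(1-e^{-ut}).$$
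Hölder's inequality gives $\int_0^1g^\gamma\ge x_0^\gamma K(u,t)$. If $t\ge t_1$, then $K(u,t)\ge K(\delta,t)\ge K(\delta,t_1)$. If $t<t_1$, then $ut\ge h(u)\ge\delta t_1$ and $w(t)<w(t_1)$, so again $K(u,t)\ge K(\delta,t_1)$. Thus $J(\delta)$ is at least the right side of (6.2).

Conversely, take
$$g_s=\frac{x_0(1-e^{-\delta t_1})}{w(t_1)}\,e^{-\theta_0s(1-H)/H}\,1_{[0,t_1]}(s).$$
Then $\kappa\int g^\gamma$ equals the right side of (6.2). Let $y=\Psi(-\int_0^\cdot g)$. The monotonicity of the ratio above gives $y\le x(\theta_0-\delta)$ on $[0,t_1]$. On $[t_1,1]$ we have $y_s=x_0e^{\theta_0s-\delta t_1}$.

For $0<u<\delta$, it follows that $y_s\le x_s(\theta_0-u)$ whenever $s\le\min(1,\delta t_1/u)$. This bound exceeds $t(\theta_0-u)$ by (6.5). For $\theta\ge\theta_0$, we have $y\le x(\theta)$ everywhere. Hence (6.6) is positive for all $\theta>\theta_0-\delta$, and $\underline\theta(y)\le\theta_0-\delta$. This proves (6.2). Its right side is continuous in $\delta$, so (6.1) holds.

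**Remarks:** Under noise of even order, the two errors of the estimator occur on different exponential scales. The exponent (6.2) also describes a cheapest way to produce an underestimate: the noise pushes the path down until the weighted median time $t_1$, and then stops. For $\theta_0\le0$ we have only the variational formula for $J$.

The restriction to even $q$ is essential throughout. For odd $q\ge3$, the variable $Z_1$ is symmetric and has no exponential moments, so (3.3) fails.
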